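# Counting the Variables Behind Undetectable Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can hold a Markov model that predicts every experiment it is able to run, and still lose reward to variables it is unaware of. We ask how many variables this takes. Let $g$ be the supremum of the long-run average reward that undetectable variables can make available, and let $k(\delta)$ be the least number of Boolean variables that can make $g-\delta$ available. We study strongly connected models whose $r$ reward values satisfy a rank condition, and in which no finite number of variables attains $g$. For all such models, $k(\delta)$ lies between $\frac12\log_2(1/\delta)$ and $\log_2(1/\delta)$, up to additive constants. For almost all of them, under Lebesgue measure on transition tables and rewards,

$$k(\delta)=\Big(1-\frac1{2r+2}\Big)\log_2\frac1\delta+O\Big(\log\log\frac1\delta\Big).$$

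The unknown variables may persist over time and have any number of parents.

## 1 Introduction

Innes and Lascarides (2019) study an agent that learns a factored Markov decision process (FMDP) without knowing all of its variables. Their agent looks for a new variable when it meets a reward it cannot explain, or when two pieces of expert advice conflict. They also observe that a missing variable can break the Markov property. But suppose that every reward is explained, and that the observed process is exactly Markov whatever the agent does. Then only the expert can reveal that something is missing.

A great deal can still be missing. Suppose a clinic has two treatments, and each cures a patient with probability $1\%$, whatever happened to earlier patients. Unknown variables drawn afresh for each patient let an informed doctor cure at most $2\%$. Unknown variables that persist and respond to past treatments can raise this to about $27.7\%$ (Section 4), although the clinic's own experiments have exactly the same law.

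Such a world might be dismissed if it needed an enormous hidden mechanism. Moreover, the expert of Innes and Lascarides names variables one at a time, so their number is the natural measure of what the agent has yet to learn. We therefore ask: *how many unknown variables does it take to hide nearly all the reward that can be hidden?*

We give three results, under the assumptions of Section 2. First, logarithmically many variables suffice (Section 3.1). Second, any hidden mechanism that comes close to the limit must contain a long counter, and Diophantine properties of the model determine how finely it must be graduated (Section 3.2). Third, the two bounds agree for almost every transition table and reward vector (Section 3.3). The leading coefficient then depends only on the number of distinct values at the leaves of the reward tree.

## 2 The Hiding Task

### 2.1 Silent Extensions

The agent's model $M$ has a finite state set $\mathcal S$, a start state, a finite action set $A$ with $|A|\ge2$, transitions $P(s'|s,a)$ and rewards $\mathcal R(s)$. We measure long-run average reward. An episodic task is included by treating its resets as transitions.

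A *word* is a sequence $w=s_0a_0s_1\dots a_{t-1}s_t$, and we write $P(w)=\prod_{i<t}P(s_{i+1}|s_i,a_i)$.

**Definition 1 (Silent extension).** A *$k$-variable extension* of $M$ is an FMDP without synchronic arcs that has the variables of $M$ and $k$ further Boolean variables. It has the same actions, reward function and observed start state. It is *silent* if, for every word $w$ from the start state, playing the actions of $w$ produces its observed states with probability $P(w)$. Its *gain* is the optimal average reward of an agent that sees all variables.

An agent that sees only $s$ cannot distinguish a silent extension from $M$ by any experiment, adaptive or not.

Let $B(s,s')=\sum_aP(s'|s,a)$, and let $\mathcal G$ be the directed graph of its positive entries. Let $\rho\in\mathbb R^r$ list the distinct values of $\mathcal R$. For $v\in\mathbb R^r$, write $v(s)=v_j$ when $\mathcal R(s)=\rho_j$. The *count vector* $N_t\in\mathbb Z^r$ of a walk records how often each reward value occurs at $s_0,\dots,s_{t-1}$.

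**Definition 2 (Regular model).** $M$ is *regular* if $\mathcal G$ is strongly connected and the count vectors of its closed walks span $\mathbb R^r$.

The rank condition holds, for instance, if every reward value occurs at a state with a self-loop. We assume regularity throughout. The letters $c,C$ denote positive constants that depend only on $M$ and may change between occurrences.

### 2.2 The Limit with Unboundedly Many Variables

Let $\Lambda(\theta)$ be the logarithm of the spectral radius of the matrix $e^{\theta\mathcal R(s)}B(s,s')$, and put

$$g=\inf_{\theta>0}\Lambda(\theta)/\theta. \tag{1}$$

This is the classical formula for the speed of a multitype branching random walk (Biggins, 1976), with one child per action. The proofs below show in passing that $g$ is the supremum of the gains of silent extensions. Our subject is

$$k(\delta)=\min\{k:\text{some silent $k$-variable extension has gain at least }g-\delta\}.$$

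Call $M$ *unsaturated* if the infimum in (1) is attained, and *saturated* otherwise. In a saturated model $k(\delta)$ is bounded (Lemma 2), so the question concerns unsaturated ones. These have $r\ge2$.

For an unsaturated model, fix a minimiser $\theta$ and let $f=g\mathbf 1-\rho$. The *shortfall* of a word is $F_t=f\cdot N_t$. The matrix $e^{-\theta f(s)}B(s,s')$ has spectral radius 1. Its right Perron vector $\nu$ defines the *tilted chain*

$$Q^*(a,s'|s)=P(s'|s,a)\,e^{-\theta f(s)}\,\nu(s')/\nu(s). \tag{2}$$

Let $p\in\mathbb R^r$ give the stationary frequencies of the reward values under $Q^*$. At the minimiser, $p\cdot\rho=\Lambda'(\theta)=g$, so $p\cdot f=0$.

The number of variables depends on how well an integer vector can imitate $f$. With Euclidean norms, define

$$d(v)=|p\cdot v|+\operatorname{dist}(v,\mathbb Rf)^2,\qquad D(K)=\min\{d(v):v\in\mathbb Z^r,\ 0<|v|\le K\}.$$

A counter with increments $v$ tracks the shortfall with a systematic error and a fluctuating error. These correspond to the two terms of $d(v)$.

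## 3 Counting Unknown Variables

All proofs are in the technical supplement.

### 3.1 Hiding Reward with Keys and a Counter

Our extensions keep a secret *key*, which is an action. An aware agent always plays the key, whereas an unaware agent rarely does so for long. The world can therefore favour anyone who has kept playing the key, and cancel the effect by slightly disfavouring everyone else.

**Definition 3 (Plan).** A *plan* consists of a finite set $\mathcal C$ of configurations $\sigma$, each with an observed state $s(\sigma)$, an irreducible transition law $Q(a,\sigma'|\sigma)$, and weights $u(\sigma)>0$. Each configuration has at most $2|\mathcal S|$ successor configurations, and for all $\sigma,a,s'$,

$$\sum_{\sigma':\,s(\sigma')=s'}Q(a,\sigma'|\sigma)\,u(\sigma')\le P(s'|s(\sigma),a)\,u(\sigma). \tag{3}$$

The plan's *reward* is the stationary mean of $\mathcal R$ under $Q$.

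**Lemma 1.** *Every plan yields a silent extension with at most $\log_2|\mathcal C|+C$ new variables, whose gain is at least the plan's reward.*

For an unsaturated model, the configurations store the accumulated shortfall in a counter of range $\varepsilon^{-1/2}$ and spacing about $1/|v|$.

**Lemma 2.** *(a) If $M$ is saturated, some plan has reward $g$, and no silent extension has larger gain.*

*(b) If $M$ is unsaturated, $0<\varepsilon\le c$, and $v\in\mathbb Z^r\setminus\{0\}$ satisfies $d(v)\le\varepsilon|v|^2$, then some plan has at most $C|v|/\sqrt\varepsilon$ configurations and reward at least $g-C\varepsilon$.*

### 3.2 Every Good Extension Contains a Counter

Let $M$ be unsaturated. Take any silent $k$-variable extension and a stationary gain-optimal policy for it. Some reachable recurrent class has mean reward at least the gain. Let $x_t$ be the stationary chain of full states on this class, with law $\mathbb P$.

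**Lemma 3.** *The gain is at most $g$. If it is at least $g-\delta$, where $0<\delta\le1$, then there is a real function $\phi$ on the class such that $U_t=\phi(x_t)-\phi(x_0)-F_t$ satisfies*

$$\mathbb E|U_t|\le C\sqrt{\delta t}\qquad\text{whenever }\delta t\le1. \tag{4}$$

For the rest of this subsection, assume that the gain is at least $g-\delta$. Let $Y$ be the set of values of $\phi$, so that $|Y|\le|\mathcal S|2^k$. The *mass* of $Y'\subseteq Y$ is $\mathbb P(\phi(x_0)\in Y')$.

By (4), $\phi$ follows the shortfall, and we would like to conclude that $Y$ contains wherever a random walk is likely to go. The obstacle is that the hidden state may already determine much of the future walk. The next lemma removes this dependence.

**Lemma 4.** *There is $c_1>0$, depending only on $M$, with the following property. Let $n\ge1$, $\delta n\le1$ and $b\ge\sqrt{\delta n}$. Let $\mathcal E$ be a set of pairs $(y,w)$, with $y$ real and $w$ a word of $n$ steps. Suppose that, with $\mathbb P$-probability at least $1/4$, the first $n$ steps form a word $w$ with $(y,w)\in\mathcal E$ for all $y$ within $b$ of $\phi(x_0)$. Then for some fixed $y$ and start state $s$,*

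$$Q^*_s\{w:(y,w)\in\mathcal E\}\ge c_1.$$

Applied at a long time scale, this shows that the counter has a large range.

**Lemma 5.** *If a subset of $Y$ of mass at least $1/2$ is covered by $I$ intervals of length $\ell\ge1$, then $I\ell\ge c/\sqrt\delta$.*

Applied at a short time scale, it shows that the counter is finely graduated.

**Lemma 6.** *Let $K\ge1$ and $D(K)\ge4\delta K^2$, and put $n=\lfloor2/D(K)\rfloor+1$. The points of $Y$ that have at least $cK\sqrt n$ points of $Y$ within distance $C\sqrt n$ have total mass at least $1/2$.*

### 3.3 The Number of Variables

Multiplying the range of the counter by its density gives bounds for every model.

**Theorem 1.** *Let $M$ be regular and unsaturated, and let $0<\delta\le c$.*

*(a) If $v\in\mathbb Z^r\setminus\{0\}$ satisfies $d(v)\le c\delta|v|^2$, then $2^{k(\delta)}\le C|v|/\sqrt\delta$.*

*(b) If $K\ge1$ and $D(K)\ge4\delta K^2$, then $2^{k(\delta)}\ge cK/\sqrt\delta$.*

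*(c) In all cases, $\frac12\log_2\frac1\delta-C\le k(\delta)\le\log_2\frac1\delta+C$. If $f$ is a multiple of an integer vector, then $k(\delta)=\frac12\log_2\frac1\delta+O(1)$.*

For a typical model, $D(K)$ is about $K^{-2/r}$, and parts (a) and (b) meet.

**Theorem 2.** *Fix $\mathcal S$, $A$, a graph $\mathcal G$ and a partition of $\mathcal S$ into $r$ reward classes that satisfy Definition 2. Let each $P(\cdot|s,a)$ range over all distributions on the out-neighbours of $s$, and let $\rho$ range over $\mathbb R^r$. For Lebesgue-almost every choice that is unsaturated, as $\delta\to0$,*

$$k(\delta)=\Big(1-\frac1{2r+2}\Big)\log_2\frac1\delta+O\Big(\log\log\frac1\delta\Big).$$

Equivalently, in these models the best gain with $k$ unknown variables falls short of $g$ by $2^{-(2r+2)k/(2r+1)}$, up to factors polynomial in $k$. The lower bounds also hold if synchronic arcs are allowed.

## 4 A Worked Example

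Return to the clinic. The state records whether the last patient was cured, and this is also the reward. Under either action, the next patient is cured with probability $\alpha\in(0,1/2)$.

Here $\Lambda(\theta)=\log\big(2(1-\alpha+\alpha e^\theta)\big)$. The model is regular and unsaturated, and $g>\alpha$ solves

$$g\log\frac g\alpha+(1-g)\log\frac{1-g}{1-\alpha}=\log2.$$

For $\alpha=0.01$ this gives $g\approx0.277$. We have $p=(1-g,g)$ and $f=(g,g-1)$.

If $g$ is rational, Theorem 1 gives $k(\delta)=\frac12\log_2(1/\delta)+O(1)$. One such case is $\alpha=(2-\sqrt3)/4$, where $g=1/2$.

On the other hand, $g$ is a smooth function of $\alpha$ with nonzero derivative. The first two steps in the proof of Theorem 2 therefore show that, for almost every $\alpha$,

$$k(\delta)=\tfrac56\log_2(1/\delta)+O(\log\log(1/\delta)).$$

So the leading coefficient is $1/2$ on a dense set of cure rates, and $5/6$ almost everywhere.

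## 5 Related Work

The model of unawareness is that of Innes and Lascarides (2019). Halpern, Rong and Saxena (2010) study the discovery of unknown actions. Both works concern learning, whereas we measure what remains unknown after learning has succeeded.

The closest work is in causal inference. Shahn (2026) gives sharp finite-horizon bounds on the value of an oracle treatment strategy, over all counterfactual laws consistent with the data. Those bounds place no limit on the size of the latent state, and that size is the quantity we determine. The inequality that starts the proof of Lemma 3 is a sequential form of the bounds of Manski (1990).

Several of our ideas come from elsewhere. Gossner, Hernández and Neyman (2006) study a long-run information constraint on actions, which resembles the role of our keys. The inverse-square cost of confining a walk to a strip underlies the correction to front speeds found by Brunet and Derrida (1997), and it accounts for our coefficient $1/2$. Diophantine approximation is known to govern redundancy in source coding (Khodak, 1972; Bugeaud, Drmota and Szpankowski, 2008; Reznik, 2007). Those results concern word length or arithmetic precision. Ours concern the number of states of an arbitrary stochastic mechanism, which is why Lemmas 3 and 4 are needed.

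## 6 Conclusion

In a regular unsaturated model, logarithmically many unknown variables are necessary and sufficient to hide nearly all the reward that can be hidden. For almost every such model we have found the leading coefficient.

Two questions remain. Our hidden variables may have many parents, and we do not know the cost of bounding their in-degree. Also, Theorem 1 applies to factored models as it stands, but the measure in Theorem 2 is on unrestricted transition tables. We have not shown that its conclusion holds for almost every parameter of a given sparse network.

## Technical Supplement

### A Preliminaries

We use three standard results.

- **Entropy inequality (Donsker–Varadhan).** $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^X$.
- **Esseen's inequality.** For $a>0$, $\sup_x\Pr(|X-x|\le1/a)$ is at most an absolute constant times $a^{-1}\int_{-a}^a|\mathbb Ee^{i\omega X}|\,d\omega$.
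- **Mahler's transference theorem** (Cassels, 1959, Chapter VIII). If the polar of an origin-symmetric convex body $\mathcal K\subset\mathbb R^r$ contains no nonzero integer point, then $C_r\mathcal K$ contains $r$ linearly independent integer points. Here $C_r$ depends only on $r$.

**Lemma 7.** *Under $Q^*$, from any start state and for $t\ge1$:*

*(a) every value of $N_t$ has probability at most $Ct^{-(r-1)/2}$;*

*(b) $F_t$ lies in a given interval of length $\ell\ge1$ with probability at most $C\ell/\sqrt t$;*

*(c) $\mathbb E\max_{\tau\le t}|N_\tau-\tau p|^2\le Ct$, and the diffusively rescaled process $F$ converges to a centred Brownian motion with positive variance.*

*Proof.* By regularity, there are $r$ closed walks at one base state with linearly independent count vectors $\gamma_1,\dots,\gamma_r$. By repeating them, we may give them a common length. The differences $\gamma_j-\gamma_r$, for $j<r$, then form a basis of the hyperplane of vectors with coordinate sum zero.

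From any state, walk to the base state, follow the $j$th closed walk, and continue along a fixed path until a fixed total length $\ell_0$. This gives $r$ paths with the same endpoints, each of probability at least $c$.

Multiply row $s$ of the transition matrix by $e^{i\xi(s)}$. Cancellation among these paths bounds every absolute row sum of its $\ell_0$th power by $1-c\sum_{j<r}|e^{i\xi\cdot(\gamma_j-\gamma_r)}-1|^2$. Hence

$$|\mathbb Ee^{i\xi\cdot N_t}|\le C\exp\Big(-ct\sum_{j<r}|e^{i\xi\cdot(\gamma_j-\gamma_r)}-1|^2\Big).$$

For (a), set $\xi_r=0$ and apply Fourier inversion on the $(r-1)$-torus. The map $\xi\mapsto(\xi\cdot(\gamma_j-\gamma_r))_{j<r}$ is a surjective endomorphism of the torus, so it preserves Haar measure. The integral is therefore $O(t^{-(r-1)/2})$.

For (b), set $\xi=\omega f$. Since $f$ is not constant, the bound is at most $Ce^{-ct\omega^2}$ for $|\omega|\le c$. Apply Esseen's inequality.

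For (c), the Poisson equation writes $N_t-tp$ as a martingale with bounded increments plus a bounded term. Apply Doob's inequality and the martingale invariance principle. Zero variance would contradict (b). ∎

### B Constructions

**Proof of Lemma 1.** Scale $u$ so that its minimum is 1, attained at $\sigma^\circ$. We first describe a hidden state that is either *idle* or a pair of a configuration and a key in $A\cup\{\bot\}$. Define

$$\kappa_\sigma(a)=\frac{Q(a|\sigma)}{u(\sigma)},\qquad\kappa_\sigma(\bot)=1-\frac1{u(\sigma)},\qquad T(\sigma'|\sigma,a)=\frac{Q(a,\sigma'|\sigma)u(\sigma')}{u(\sigma)}.$$

By (3), the slack $T_0(s'|\sigma,a)=P(s'|s(\sigma),a)-\sum_{s(\sigma')=s'}T(\sigma'|\sigma,a)$ is nonnegative.

The hidden state starts idle. Entering a configuration $\sigma'$ sets the observed state to $s(\sigma')$. Action $a$ has the following effect.

1. When idle, draw $s'$ from $P$. If $s'=s(\sigma^\circ)$, enter $\sigma^\circ$ with a key drawn from $\kappa_{\sigma^\circ}$. Otherwise remain idle.
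2. At $\sigma$ with key $a$, draw $\sigma'$ from $Q(\cdot|\sigma,a)$. Draw the new key from the action marginal $Q(\cdot|\sigma')$.
3. At $\sigma$ with any other key, move to $(\sigma',\bot)$ with probability $T(\sigma'|\sigma,a)\kappa_{\sigma'}(\bot)/(1-\kappa_\sigma(a))$. Become idle at $s'$ with probability $T_0(s'|\sigma,a)/(1-\kappa_\sigma(a))$.

The probabilities in rule 3 sum to one, because $\sum_{\sigma'}T(\sigma'|\sigma,a)/u(\sigma')=\kappa_\sigma(a)$. Combinations that never occur are treated as idle.

Fix an action sequence. We claim that, given the history of observed states and configurations, the key at $\sigma$ has law $\kappa_\sigma$. This holds on entry from idle. If it holds at $\sigma$, then rules 2 and 3 give the next pair $(\sigma',z)$ probability $T(\sigma'|\sigma,a)\kappa_{\sigma'}(z)$ for every key $z$, and give "idle at $s'$" probability $T_0(s'|\sigma,a)$. This proves the claim by induction. Summing these probabilities shows that the next observed state has law $P(\cdot|s,a)$, so the mechanism is silent.

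An aware agent plays uniformly at random while idle, and almost surely enters $\sigma^\circ$. The key there is an action, since $u(\sigma^\circ)=1$. Playing the key from then on produces the chain $Q$.

It remains to use Boolean variables without synchronic arcs. Store the hidden state in binary. Each transition above has at most $C$ outcomes. For each action, add $C$ independent seed bits, biased so that the position of the first 1 has the law of that action's outcome. The next observed and hidden states are now deterministic functions of the current variables and action. So are the biases of the next seeds. All next-step variables are thus conditionally independent, and there are at most $\log_2|\mathcal C|+C$ new ones. ∎

**Proof of Lemma 2(a).** Let $\mu$ be the largest mean reward of a cycle of $\mathcal G$. No gain exceeds $\mu$. Since $\mathcal R-\mu$ has no positive cycle, there is a potential $q$ with $\mathcal R(s)-\mu+q(s')-q(s)\le0$ on every edge. Call an edge *tight* if equality holds.

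Conjugating by $e^{\theta q}$ shows that, as $\theta\to\infty$, $\Lambda(\theta)-\theta\mu$ decreases to $\log\lambda$. Here $\lambda>0$ is the spectral radius of $B$ restricted to tight edges. Also $\Lambda(0)=\log|A|>0$. If $\lambda<1$, the infimum in (1) is therefore attained. So saturation implies $\lambda\ge1$ and $g=\mu$.

Take an irreducible block of the tight-edge matrix with radius $\lambda$ and right Perron vector $\psi$. On its edges, set $Q(a,s'|s)=P(s'|s,a)\psi(s')/(\lambda\psi(s))$, and let $u=1/\psi$. This is a plan with reward $\mu$. ∎

**Proof of Lemma 2(b).** *The counter.* Replacing $v$ by a nonzero integer multiple preserves the hypothesis. Using a bounded multiple, we may assume that the projection of $v$ onto $\mathbb Rf$ is $f/h$, where $c/|v|\le h\le C/|v|$ and $\theta h\le1/2$.

Put $\Delta=hv-f$ and $\bar\Delta=p\cdot\Delta$. The hypothesis gives $|\Delta|\le C\sqrt\varepsilon$ and $h|\bar\Delta|\le C\varepsilon$. Solve the Poisson equation to obtain $q$ such that

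$$W(s,s')=\Delta(s)-\bar\Delta+q(s')-q(s)$$

has conditional mean zero under $Q^*$, with $|q|,|W|\le C\sqrt\varepsilon$.

Let $\Gamma>0$ be a constant to be chosen. Let $\zeta$ be the unbiased random rounding of $-\bar\Delta-\Gamma\varepsilon$ to an adjacent multiple of $h$, and put $Z=\zeta+\bar\Delta$. Then $Z$ has mean $-\Gamma\varepsilon$ and lies within $h$ of its mean. Its variance is at most $h|\bar\Delta+\Gamma\varepsilon|\le(C+h\Gamma)\varepsilon$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\log\mathbb Ee^{\theta Z}\le(C-\theta\Gamma/2)\varepsilon,\qquad\log\mathbb Ee^{-\theta Z}\le(C+3\theta\Gamma/2)\varepsilon, \tag{5}$$

where $C$ does not depend on $\Gamma$.

The counter moves by $y'=y+hv(s)+\zeta$, with a fresh $\zeta$ at each step. Thus

$$(y'+q(s'))-(y+q(s))=f(s)+W+Z. \tag{6}$$

Let $L=\varepsilon^{-1/2}$. On configurations $(s,y)$ with $y\in h\mathbb Z\cap[0,L]$, define the weights

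$$G(a,s',y'|s,y)=Q^*(a,s'|s)\,e^{-\theta W(s,s')}\Pr(y+hv(s)+\zeta=y').$$

Let $\lambda$ be the spectral radius of $\sum_aG$.

*The cost of confinement.* Start at $y\in[L/3,2L/3]$, and run $Q^*$ and the counter for $\lceil L^2\rceil$ steps. By Lemma 7(c), with probability at least $3c_0$, the path $y+F_t$ stays in $[L/6,5L/6]$ and ends in $[0.4L,0.6L]$. Here $c_0>0$ depends only on $M$.

By Doob's inequality, the partial sums of $W$ stay within a constant $C_1$ of zero, except with probability $c_0$. The sum of all the $Z$ has mean and variance $O(1+\Gamma)$. So, once $\varepsilon$ is small in terms of $\Gamma$, the partial sums of $Z$ stay within $L/30$ of zero, except with probability $c_0$.

On the intersection of these events, and for small $\varepsilon$, (6) keeps the counter within $L/15$ of $y+F_t$. It then stays in $[0,L]$ and ends in the middle third. Such paths have total $G$-weight at least $c_0e^{-\theta C_1}$. Iterating gives $\lambda\ge e^{-C_0\varepsilon}$, with $C_0$ independent of $\Gamma$. By (5), we can now fix $\Gamma$ so that $\mathbb Ee^{\theta Z}\le\lambda$.

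*The plan.* Let $\mathcal C$ be an irreducible block with radius $\lambda$ and right Perron vector $\psi$. It has at most $C|v|/\sqrt\varepsilon$ configurations. Put

$$Q(a,\sigma'|\sigma)=\frac{G(a,\sigma'|\sigma)\psi(\sigma')}{\lambda\psi(\sigma)},\qquad u(s,y)=\frac{e^{\theta(y+q(s))}}{\nu(s)\psi(s,y)}.$$

By (2) and (6), the left side of (3) is at most $P(s'|s,a)\,u(s,y)\,\mathbb Ee^{\theta Z}/\lambda$. So (3) holds.

*Its reward.* Under stationary $Q$, (6) gives $\mathbb E_Qf=-\mathbb E_Q(W+Z)$. The mean one-step divergence of $Q$ from $Q^*$ with independent $\zeta$ is $-\theta\mathbb E_QW-\log\lambda$. Apply the entropy inequality to $-2\theta W-\theta Z$, conditionally on the current configuration. By (5), and because $W$ is centred under $Q^*$ and of size $O(\sqrt\varepsilon)$,

$$\mathbb E_Q(-2\theta W-\theta Z)\le-\theta\mathbb E_QW-\log\lambda+C\varepsilon.$$

Hence $\theta\mathbb E_Qf\le C\varepsilon$, as required. ∎

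### C Lower Bounds

**Proof of Lemma 3.** Under any aware policy, a word $w$ from the start has probability at most $P(w)$. To see this, write its probability as a sum over hidden paths and replace every action probability by 1. By silence, the resulting sum is $P(w)$.

Each state $x$ of our class is reached along some word with positive probability. Prefix this word to $w$ and use (2). For every $t$-step word $w$ starting at the observed part of $x$, we obtain

$$\mathbb P(w\mid x_0=x)\le C^\dagger\,Q^*(w)\,e^{\theta F_t(w)}. \tag{7}$$

The constant $C^\dagger$ may depend on the extension, but not on $t$.

It follows that $\mathbb E[e^{-\theta F_t}\mid x_0]\le C^\dagger$ for all $t$. So the irreducible matrix $e^{-\theta f(x)}\mathbb P(x'|x)$ has spectral radius at most 1. Write its right Perron vector as $e^{\theta\phi}$. Then $\mathbb Ee^{\theta U_t}\le1$, while stationarity gives $\mathbb EU_t=-t\,\mathbb Ef$. By Jensen's inequality $\mathbb Ef\ge0$, so the gain is at most $g$.

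If the gain is at least $g-\delta$, then $\mathbb Ef\le\delta$, and so

$$\mathbb E\big[e^{\theta U_t}-1-\theta U_t\big]\le\theta\delta t.$$

Since $e^z-1-z\ge\min(z^2,|z|)/3$, we get $\theta\,\mathbb E|U_t|\le\sqrt{3\theta\delta t}+3\theta\delta t$. This gives (4). ∎

**Proof of Lemma 4.** Run the chain for $J$ blocks of $n$ steps, with words $w_0,\dots,w_{J-1}$. Put

$$i_j=\lfloor U_{jn}/b\rfloor,\qquad\hat y_j=\phi(x_0)+F_{jn}+b\,i_j.$$

Then $|\hat y_j-\phi(x_{jn})|\le b$. Let $H$ count the blocks with $(\hat y_j,w_j)\in\mathcal E$. Stationarity gives $\mathbb EH\ge J/4$. Together with (4), it also gives $\mathbb E|i_{j+1}-i_j|\le C$.

Define a reference law for $x_0$, the integers $i_1,\dots,i_J$ and the whole word, as follows. Draw $x_0$ from its stationary law. Draw the increments $i_{j+1}-i_j$ independently, giving $z\in\mathbb Z$ probability $2^{-|z|}/3$. Independently of these increments, draw the word from $Q^*$, starting at the observed part of $x_0$.

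The true probability of an outcome is at most $\mathbb P(x_0)\mathbb P(w|x_0)$. By (7), the divergence of the true law from the reference law is therefore at most

$$\log C^\dagger+\theta\delta nJ+\sum_{j<J}\big(\log3+\mathbb E|i_{j+1}-i_j|\log2\big)\le\log C^\dagger+C_2J,$$

where $C_2$ depends only on $M$.

Let $\eta=\sup_{y,s}Q^*_s\{w:(y,w)\in\mathcal E\}$. Under the reference law, condition on $x_0$, all the integers and the blocks before $j$. This fixes $\hat y_j$, while $w_j$ still follows $Q^*$. Hence the reference expectation of $e^{zH}$ is at most $(1+\eta e^z)^J$ for $z>0$. The entropy inequality gives

$$zJ/4\le\log C^\dagger+C_2J+J\log(1+\eta e^z).$$

Divide by $J$ and let $J\to\infty$, which removes $C^\dagger$. With $z=4(C_2+1)$, we obtain $\eta\ge(e-1)e^{-z}$. So $c_1=e^{-z}$ works. ∎

**Proof of Lemma 5.** Call the subset $Y'$, and take $n=\lfloor1/\delta\rfloor$ and $b=1$. By (4) and Markov's inequality, with probability at least $1/4$ we have both $\phi(x_n)\in Y'$ and $|U_n|\le C$.

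Lemma 4 therefore applies to the pairs with $\operatorname{dist}(y+F_n(w),Y')\le C+1$. By Lemma 7(b), $c_1\le CI\ell/\sqrt n$. ∎

**Proof of Lemma 6.** Put $b=1/K$. A coordinate vector shows that $D(K)\le2$. Hence $2/D(K)<n\le4/D(K)$, and $\delta n\le b^2\le1$.

*Counting lattice points.* Use an orthonormal basis that begins with $p/|p|$ and $f/|f|$. Let $\mathcal K$ be the box with half-sides $n,b,\sqrt n,\dots,\sqrt n$ in this basis. Its polar consists of the vectors with

$$n|v^{(1)}|+b|v^{(2)}|+\sqrt n\sum_{j\ge3}|v^{(j)}|\le1.$$

Such a vector has $|v|\le K$ and $d(v)\le2/n<D(K)$. So the polar contains no nonzero integer point.

By Mahler's theorem, a bounded dilate of $\mathcal K$ contains a parallelepiped spanned by $r$ independent integer vectors. It therefore contains a fundamental domain of $\mathbb Z^r$. Comparing volumes, any translate of a bounded dilate of $\mathcal K$ contains at most

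$$C\operatorname{vol}\mathcal K\le Cn^{r/2}b \tag{8}$$

integer points.

*Finding a crowded point.* Let $Y'\subseteq Y$ have mass at least $1/2$. It suffices to show that $Y'$ contains a point with the stated property. The points without that property must then have mass below $1/2$.

Let $\mathcal T$ be the set of integers in $(n/2,n]$. By (4), there is $C_3$ with $\mathbb P(|U_\tau|>(C_3-1)b)\le1/8$ for every $\tau\le n$. So, with probability at least $3/4$, at least half of the times in $\mathcal T$ have $|U_\tau|\le(C_3-1)b$.

Lemma 4 now applies to the pairs $(y,w)$ such that $\operatorname{dist}(y,Y')\le b$ and $\operatorname{dist}(y+F_\tau,Y)\le C_3b$ for at least half of $\mathcal T$. Fix the $y$ and $s$ that it supplies. By Lemma 7(c), there is $C_4$ such that $\max_{\tau\le n}|N_\tau-\tau p|\le C_4\sqrt n$, except with $Q^*_s$-probability $c_1/2$. Hence

$$\sum_{\tau\in\mathcal T}Q^*_s\Big(|N_\tau-\tau p|\le C_4\sqrt n,\ \operatorname{dist}(y+f\cdot N_\tau,Y)\le C_3b\Big)\ge\frac{c_1n}8. \tag{9}$$

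Since $f\cdot p=0$, only points of $Y$ within $C\sqrt n$ of $y$ contribute to (9). For each such point, the contributing vectors $N_\tau$ lie in one translate of a bounded dilate of $\mathcal K$. Each vector determines $\tau$ as its coordinate sum. By (8) and Lemma 7(a), the point contributes at most $Cn^{r/2}b\cdot n^{-(r-1)/2}=Cb\sqrt n$.

So at least $c\sqrt n/b=cK\sqrt n$ points of $Y$ lie within $C\sqrt n$ of $y$. Finally, $y$ is within $b\le1$ of a point of $Y'$. ∎

### D The Theorems

**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 2(b), with $\varepsilon=\delta/C$.

For (b), let $\ell=C\sqrt n$ be the radius in Lemma 6. Among the points described there, choose a maximal set with pairwise distances above $2\ell$, and let $I$ be its size. The intervals of radius $\ell$ around the chosen points are disjoint, so $|Y|\ge cIK\sqrt n$. The intervals of radius $2\ell$ cover mass at least $1/2$, so Lemma 5 gives $I\sqrt n\ge c/\sqrt\delta$. Therefore $|\mathcal S|2^k\ge|Y|\ge cK/\sqrt\delta$.

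For (c), Lemma 5 with one unit interval for each point of $Y$ gives the lower bound. For the upper bound, round $Kf/|f|$ to the nearest integer vector $v$. Then $d(v)\le r$, so (a) applies when $K=C/\sqrt\delta$. If $f$ is a multiple of an integer vector $v$, then $d(v)=0$, and (a) applies with this fixed $v$. ∎

**Proof of Theorem 2.** *Step 1: a Diophantine condition suffices.* Suppose that

$$d(v)\ge c\,|v|^{-2/r}(\log2|v|)^{-2}\qquad\text{for all }v\in\mathbb Z^r\setminus\{0\}. \tag{10}$$

Then Theorem 1(b) applies, for small $\delta$, with $K=\delta^{-r/(2r+2)}(\log\frac1\delta)^{-C}$.

Conversely, in the basis used for Lemma 6, take the closed box with half-sides $K^{-2/r},K,K^{-1/r},\dots,K^{-1/r}$. Its volume is $2^r$, so Minkowski's theorem gives a nonzero integer point $v$ in it. This point has $|v|\le CK$ and $d(v)\le rK^{-2/r}$. By (10), $|v|\ge cK(\log2K)^{-r}$. Hence

$$d(v)/|v|^2\le CK^{-2-2/r}(\log2K)^{2r}.$$

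So Theorem 1(a) applies with $K=\delta^{-r/(2r+2)}(\log\frac1\delta)^{C}$. Both bounds have coefficient $\frac12+\frac r{2r+2}=1-\frac1{2r+2}$.

*Step 2: almost every pair $(p,f)$ satisfies (10).* Draw $p$ uniformly from the simplex, and the direction of $f$ uniformly from the unit sphere of $p^\perp$. Fix a large $v$ and $0<\eta<1$.

The event $|p\cdot v|\le\eta^2$ has probability $O(\eta^2/|v|)$. Indeed, either two coordinates of $v$ differ by at least $|v|_\infty/2$, or $|p\cdot v|\ge|v|_\infty/2$ throughout the simplex. Given $p$, the event $\operatorname{dist}(v,\mathbb Rf)\le\eta$ confines the direction of $f$ to two caps of total measure $O((\eta/|v|)^{r-2})$. Thus

$$\Pr(d(v)\le\eta^2)=O(\eta^r|v|^{1-r}).$$

With $\eta^2=|v|^{-2/r}(\log2|v|)^{-2}$, this is $O(|v|^{-r}(\log2|v|)^{-r})$, which is summable over $\mathbb Z^r\setminus\{0\}$ because $r\ge2$. Also, $d(v)>0$ almost surely for each $v\ne0$. The Borel–Cantelli lemma gives (10).

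*Step 3: almost every unsaturated model satisfies (10).* The pair $(p,f)$ depends only on $(B,\rho)$. The map $P\mapsto B$ is linear, and its image is the set of nonnegative matrices supported on $\mathcal G$ with row sums $|A|$. So it suffices to show that the exceptional pairs $(B,\rho)$ form a null set. We may assume that $B$ is positive on the edge set $E$ of $\mathcal G$ and that the entries of $\rho$ are distinct. These pairs form a manifold of dimension $|E|-|\mathcal S|+r$.

Let $\bar Q=\sum_aQ^*$, and let $\chi$ be its stationary edge measure. Positive circulations of total mass one form a relatively open polytope of dimension $|E|-|\mathcal S|$. The vector $p$ is linear in $\chi$, and by regularity it ranges over a relatively open subset of the simplex. The triples $(\chi,f,g)$ with $f\ne0$ and $p(\chi)\cdot f=0$ therefore also form a manifold of dimension $|E|-|\mathcal S|+r$. By Step 2 and Fubini's theorem, the triples that violate (10) are null.

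The triple determines the pair $(B,\rho)$ smoothly. It gives $\bar Q$ and $\rho=g\mathbf 1-f$ directly. By (2), $\theta$ is a positive value of $t$ at which the matrix $e^{tf(s)}\bar Q(s,s')$ has spectral radius $|A|$. The logarithm of this radius is convex in $t$ and vanishes at $0$. So this value is unique, and the derivative there is positive. By the implicit function theorem, $\theta$ is smooth on the open set of triples where it exists. Conjugating $e^{\theta f(s)}\bar Q(s,s')$ by its right Perron vector then recovers $B$.

A smooth map between manifolds of equal dimension sends null sets to null sets. Hence the exceptional models are null. ∎
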